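\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,cite}
\usepackage{algorithm,algpseudocode}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\s}{\mathbf{s}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{Reaching optimal network utility in the capacity allocation game by counting bottlenecks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the capacity allocation game of G\k{a}sior and Drwal each link divides its capacity among its flows, and a flow obtains the smallest share on its path. We show that links acting in synchronous rounds can maximize network utility without prices or messages. Each link weights a flow by how often it has been that flow's bottleneck. For every routing matrix, almost every capacity vector, and all increasing, strictly concave, differentiable utilities with infinite slope at zero, the rates converge to the exact optimum.

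For isoelastic utilities with parameter $\gamma$ and uniform payoffs, the rule has no regret, and a randomized variant ends in a pure Nash equilibrium within a factor $1+\epsilon$ of the optimum. If $\gamma\ge1$ and paths have at most $D$ links, this takes $O_\gamma(D\epsilon^{-1}\log(1/\epsilon))$ rounds in a network of any size. For fixed $\gamma<1$, $D\ge2$ and $\epsilon$ it takes $\log\log\Delta/\log\frac1{1-\gamma}+O(1)$ rounds, where $\Delta$ is a known bound on the number of flows per link. Unlimited messages between neighboring links can save only $O(1)$ of these rounds. We also prove that, under uniform payoffs, small atomless noise makes every correlated equilibrium nearly optimal, and we find the exact worst-case ratio of the algorithm of G\k{a}sior and Drwal.

\medskip
\noindent
\textit{\textbf{Keywords:} network utility maximization, capacity allocation, learning in games}
\end{abstract}

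\section{Introduction}

The theory of rate control in communication networks rests on additive prices. Every link maintains a price, every source learns the sum of the prices on its path, and the sources adjust their rates until the total utility is maximal \cite{KMT,LL}. This requires a signal that accumulates along the path, and sources that respond to it as prescribed.

G\k{a}sior and Drwal \cite{GD} proposed a model of a self-managed network that needs neither. The players are the links. Each of them divides its capacity, and the sources simply send as fast as their paths allow. A link learns about the rest of the network by watching whether a flow uses all of its share. Their algorithm turns this feedback into a Nash equilibrium, which was close to optimal in random experiments. However, they present it as a heuristic for general topologies, and they show that the game has arbitrarily bad equilibria.

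In this paper we ask whether such links can reach the optimum itself. The difficulty is that the optimality conditions contain a sum over the path, whereas the network computes only a minimum. Our solution starts from a simple observation. If a flow has one bottleneck in each round, then the numbers of rounds in which the different links were its bottleneck add up to the elapsed time. Private counters therefore satisfy a sum constraint along each path, although nobody computes the sum.

\subsection{Related Work}

Algorithms for network utility maximization (NUM) usually feed back an additive quantity, such as a price \cite{KMT,LL}, a delay \cite{MW} or the number of congested links \cite{KST}. Fair queueing \cite{Hahne} and feedback from the most congested link \cite{MaxNet} lead instead to forms of max-min fairness. NUMFabric \cite{NUMFabric} steers weighted fair queueing to the NUM optimum, but its weights are computed from sums of prices carried in packets. We know of no earlier rule by which the links alone reach the optimum from saturation feedback.

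For isoelastic utilities with fixed $\gamma$, the distributed algorithms of \cite{DFO} need $\tilde O(\epsilon^{-2})$ rounds if $\gamma\le1$ and $\tilde O(\epsilon^{-1})$ rounds if $\gamma>1$. For $\gamma=1$, an error of $\epsilon$ per flow is reached in $\tilde O(\epsilon^{-1})$ rounds in \cite{CMP}. Parallel depth $\tilde O(\epsilon^{-1})$ was recently obtained for linear objectives \cite{DK}. These methods allow arbitrary nonnegative constraint matrices. They exchange numerical data between constraints and variables, and their bounds hide logarithms of the network size. Our bounds lose those factors, or reduce them to an additive $\log\log$ term, but they are polynomial in the path length.

Several of our tools are known. At one link our rule is ``follow the leader'', which for logarithmic utilities is Laplace's rule of succession \cite{CL}, and Lemma~\ref{lem:btl} is the ``be the leader'' inequality \cite{KV}. The normalized counters can be read as conditional gradient iterates for a dual problem, as in \cite{Bach}. The closest dynamics we know is PACE \cite{GKP}, which learns an equilibrium of a linear Fisher market by giving each item to one highest bidder. Our warm-up is a proportional response, whose geometric convergence in CES markets is known \cite{Zhang,CCT}. Theorem~\ref{thm:noise} combines the idea of equilibrium selection by noise in minimum-effort games \cite{CG} with Neyman's argument for smooth concave potentials \cite{Neyman}. The constant in Theorem~\ref{thm:ties} is the classical bound on a ratio of power means \cite{Specht}. Our lower bound adapts the cluster-tree method of Kuhn, Moscibroda and Wattenhofer \cite{KMW}, which gives $\Omega(\log\Delta/\log\log\Delta)$ rounds for linear objectives.

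\subsection{Original contribution}

Our main result is a rule for the links that converges to the exact NUM optimum, for the regular utilities defined below and almost all capacities (Theorem~\ref{thm:main}). The rule has no step size, uses one locally observed bit per flow and round, and never exceeds a capacity.

For isoelastic utilities we bound its speed (Theorem~\ref{thm:rate}). Under uniform payoffs it is also a no-regret strategy for each link (Proposition~\ref{prop:regret}), and it can be stopped at an exact, nearly optimal Nash equilibrium (Corollary~\ref{cor:ne}). For $\gamma\ge1$ the number of rounds depends on the network only through the path length. For $\gamma<1$ there is an extra $\log\log\Delta$ term, which is necessary, including its leading constant, even if neighboring links may exchange messages (Theorem~\ref{thm:lower}).

We then trace the inefficiency of the game with uniform payoffs to ties between bottlenecks. Once noise removes the ties, all equilibria are nearly optimal (Theorem~\ref{thm:noise}). Deterministic symmetric rules that see only rates cannot remove them. The algorithm of \cite{GD} has the best worst-case ratio that such a rule can have, and this ratio grows without bound with the path length (Theorem~\ref{thm:ties}).

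\subsection{Organization of paper}

Section~\ref{sec:game} describes the model. Section~\ref{sec:alg} presents and analyzes the algorithm. Section~\ref{sec:props} treats the quality of equilibria and the lower bounds. Section~\ref{sec:concl} lists limitations and open questions.

\section{Capacity allocation game}\label{sec:game}

\subsection{Network utility maximization problem}

There are finitely many links $l$, with capacities $c_l>0$, and finitely many flows $r$. Flow $r$ uses a set $\cP_r$ of $d_r$ links, where $1\le d_r\le D$. It is \emph{local} if $d_r=1$. Link $l$ carries a set $\cR_l$ of flows, where $1\le|\cR_l|\le\Delta$. The NUM problem is to maximize
\[
Q(\x)=\sum_r u_r(x_r)\quad\text{subject to}\quad \x\ge0,\quad \sum_{r\in\cR_l}x_r\le c_l\ \text{ for all } l .
\]
Throughout, the utilities are \emph{regular}: each $u_r$ is increasing, strictly concave and differentiable on $(0,\infty)$, and $u_r'(x)\to\infty$ as $x\to0$. Thus $u_r'$ is positive, continuous and strictly decreasing. The value $u_r(0)$ is defined as a limit and may be $-\infty$. The optimum $\x^*$ is unique and positive, and we write $Q^*=Q(\x^*)$. Every feasible $\x$ satisfies
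\begin{equation}\label{eq:foc}
\sum_r u_r'(x_r^*)(x_r-x_r^*)\le0 .
\end{equation}

The utilities are \emph{isoelastic} if $u_r(x)=w_rx^{1-\gamma}/(1-\gamma)$ with weights $w_r>0$ and a common $\gamma>0$, where $\gamma=1$ means $u_r(x)=w_r\log x$. We then put $\beta=1-\gamma$. The \emph{ratio} $\rho(\x)$ is the factor by which $\x$ must be multiplied to have utility $Q^*$:
\[
\rho(\x)=\Big(\frac{Q^*}{Q(\x)}\Big)^{1/\beta}\quad(\gamma\ne1),\qquad
\log\rho(\x)=\frac{Q^*-Q(\x)}{\sum_rw_r}\quad(\gamma=1).
\]
All logarithms are natural.

\subsection{Definition of the game}

Following \cite{GD}, link $l$ chooses a strategy $\s_l$ from
\[
\cS_l=\Big\{(s_r)_{r\in\cR_l}: s_r\ge0,\ \sum_r s_r\le c_l\Big\}.
\]
The profile $\mathbf S$ gives flow $r$ the rate $x_r=\min_{l\in\cP_r}s_{lr}$, so the rates are always feasible. Link $l$ receives $Q_l(\mathbf S)=\sum_{r\in\cR_l}b_ru_r(x_r)$. The payoffs are \emph{uniform} if $b_r=1$, and are \emph{path length payoffs} if $b_r=1/d_r$. They are uniform unless stated otherwise.

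The game is repeated in synchronous rounds $t=1,2,\dots$ A link knows its capacity and the utilities of its own flows, and it observes their rates. It is a \emph{bottleneck} of $r$ in round $t$ if $x_r^t=s_{lr}^t$. A \emph{tie} occurs when a flow has several bottlenecks.

\section{Algorithms for computing strategies}\label{sec:alg}

\subsection{Bottleneck counting algorithm}

\begin{algorithm}[ht]
\caption{Bottleneck counting at link $l$}\label{alg}
\begin{algorithmic}[1]
\State $N_{lr}\gets1$ for all $r\in\cR_l$
\For{$t=1,2,\dots$}
\State play $\s_l^t=\arg\max_{\s\in\cS_l}\sum_{r\in\cR_l}N_{lr}\,u_r(s_r)$
\State $H_l^t\gets\{r\in\cR_l: x_r^t=s_{lr}^t\}$
\State $N_{lr}\gets N_{lr}+1$ for all $r\in H_l^t$
\EndFor
\end{algorithmic}
\end{algorithm}

The rule is given as Algorithm~\ref{alg}. Let $N_{lr}^t$ be the counter at the start of round $t$. For isoelastic utilities the strategy is
\begin{equation}\label{eq:closed}
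s_{lr}^t=c_l\,\frac{(w_rN_{lr}^t)^{1/\gamma}}{\sum_{i\in\cR_l}(w_iN_{li}^t)^{1/\gamma}},
\end{equation}
which is the one-step allocation of \cite{GD} with counters in place of the weights $b_r$.

The flows in $H_l^t$ are \emph{credited} to $l$. We say that \emph{ties are resolved} if in every round each flow is credited to exactly one of its bottlenecks. When there is a tie, that bottleneck may be chosen in any way, and the other links omit the flow from their sets $H_l^t$. Typically there is nothing to resolve.

\begin{proposition}\label{prop:generic}
Fix the paths and the utilities. For Lebesgue-almost every capacity vector, no tie ever occurs when all links run Algorithm~\ref{alg}.
\end{proposition}

\begin{proof}
For fixed counters, $\s_l$ is determined by $N_{lr}u_r'(s_{lr})=p$ for all $r$, with a common $p$, and by $\sum_rs_{lr}=c_l$. So each $s_{lr}$ is a strictly increasing function of $c_l$ alone. Fix two links $l\ne k$, their counters and a common flow $r$. By Fubini's theorem, $s_{lr}=s_{kr}$ holds only on a null set of capacity vectors. There are countably many such choices.
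\end{proof}

\begin{example}\label{ex}
Take two links of capacity $1$, one flow through both, and one local flow on each. Let $u_r=\log$. The algorithm of \cite{GD} with uniform payoffs returns $(\frac12,\frac12,\frac12)$, while $\x^*=(\frac13,\frac23,\frac23)$. If ties are credited to the first link, Algorithm~\ref{alg} produces
\[
(\tfrac12,\tfrac12,\tfrac12),\quad(\tfrac13,\tfrac12,\tfrac23),\quad(\tfrac25,\tfrac35,\tfrac35),\quad(\tfrac13,\tfrac47,\tfrac23),\quad(\tfrac38,\tfrac58,\tfrac58),\quad\dots
\]
The links take turns in limiting the long flow. In round $2n-1$ each has counter $n$ for that flow and $2n-1$ for its local flow, so the long flow gets $n/(3n-1)$.
\end{example}

\subsection{Convergence to the optimum}

\begin{theorem}\label{thm:main}
Let the utilities be regular and let all links run Algorithm~\ref{alg}. If ties are resolved, then $\x^t\to\x^*$. In particular, for almost every capacity vector the rates converge to the optimum with no tie-breaking at all.
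\end{theorem}

The proof uses two lemmas about a single link, valid for arbitrary sets $H_l^t\subseteq\cR_l$. For later use we allow fixed \emph{penalties} $\pi_r\ge0$ and let $\s_l^t$ maximize
\[
F_l^t(\s)=\sum_{r\in\cR_l}\big(N_{lr}^tu_r(s_r)-\pi_rs_r\big)
\]
over $\cS_l$. Algorithm~\ref{alg} is the case $\pi=0$. The maximizer is positive, and there is a multiplier $p_l^t\ge0$ such that
\begin{equation}\label{eq:kkt}
N_{lr}^t\,u_r'(s_{lr}^t)=\pi_r+p_l^t\qquad(r\in\cR_l).
\end{equation}
The whole capacity is allocated if $p_l^t>0$, which is always so when $\pi=0$.

\begin{lemma}\label{lem:stable}
If $r\notin H_l^t$, then $s_{lr}^{t+1}\le s_{lr}^t$. If $r\in H_l^t$, then $s_{lr}^{t+1}\le s_{lr}^t+\omega(N_{lr}^t)$, where $\omega(n)\ge0$ depends only on $n$ and the instance, and tends to $0$. For isoelastic utilities, moreover, $s_{lr}^{t+1}\le(1+1/N_{lr}^t)^{1/\gamma}s_{lr}^t$.
\end{lemma}

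\begin{proof}
Suppose that $p_l^{t+1}<p_l^t$. Then the whole capacity is allocated in round $t$, and by \eqref{eq:kkt} every share grows strictly, which is impossible. So $p_l^{t+1}\ge p_l^t$, and hence
\[
N_{lr}^{t+1}u_r'(s_{lr}^{t+1})\ge N_{lr}^tu_r'(s_{lr}^t).
\]
This gives the first and the last claim.

Let $c=\max_lc_l$. Let $\omega(n)$ be the supremum of $s'-s$ over all $r$ and all $0<s\le s'\le c$ with $u_r'(s')/u_r'(s)\ge n/(n+1)$. If $s'-s\ge2\delta>0$, then
\[
\frac{u_r'(s')}{u_r'(s)}\le\max_{2\delta\le v\le c}\frac{u_r'(v)}{u_r'(v-\delta)}<1 .
\]
Thus $\omega(n)\le2\delta$ for all large $n$.
\end{proof}

For a positive $\y\in\cS_l$ put $G_l^t(\y)=F_l^t(\s_l^t)-F_l^t(\y)\ge0$. We regard $\x^*$ as a member of $\cS_l$ by restriction.

\begin{lemma}\label{lem:btl}
For every $T$,
\[
G_l^{T+1}(\y)\le G_l^1(\y)+\sum_{t=1}^T\sum_{r\in H_l^t}\big(u_r(s_{lr}^{t+1})-u_r(y_r)\big).
\]
\end{lemma}

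\begin{proof}
We have $F_l^{t+1}(\s)=F_l^t(\s)+\sum_{r\in H_l^t}u_r(s_r)$ and $F_l^t(\s_l^{t+1})\le F_l^t(\s_l^t)$. So $G_l^{t+1}(\y)-G_l^t(\y)$ is at most the $t$th inner sum.
\end{proof}

When ties are resolved, define $z_r^t=s_{lr}^{t+1}$ and $n_r^t=N_{lr}^t$, where $l$ is the link credited with $r$ in round $t$. The sets $H_l^t$ partition the flows. Summing Lemma~\ref{lem:btl} over the links therefore gives
\begin{equation}\label{eq:sum}
0\le\sum_lG_l^{T+1}(\x^*)\le\sum_lG_l^1(\x^*)+\sum_{t=1}^T\big(Q(\z^t)-Q^*\big).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Step 1: $G_l^t(\x^*)=o(t)$ for every link.} By concavity, \eqref{eq:foc} and Lemma~\ref{lem:stable},
\[
Q(\z^t)-Q^*\le\sum_ru_r'(x_r^*)(z_r^t-x_r^*)\le\sum_ru_r'(x_r^*)(z_r^t-x_r^t)\le\sum_ru_r'(x_r^*)\,\omega(n_r^t).
\]
For fixed $r$ the sequence $n_r^t$ takes each value at most $D$ times. Hence $\sum_{t\le T}\omega(n_r^t)\le D\sum_{n\le T}\omega(n)=o(T)$, and the claim follows from \eqref{eq:sum}.

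\emph{Step 2: $\limsup_tx_r^t\le x_r^*$ for every flow.} Let
\[
B_r(s)=u_r(s)+u_r'(s)(x_r^*-s)-u_r(x_r^*)=\int_{x_r^*}^s\big(u_r'(v)-u_r'(s)\big)\,dv .
\]
This function is nonnegative, and it is positive and increasing for $s>x_r^*$. By \eqref{eq:kkt},
\[
\sum_{r\in\cR_l}N_{lr}^tB_r(s_{lr}^t)=G_l^t(\x^*)+p_l^t\Big(\sum_{r\in\cR_l}x_r^*-c_l\Big)\le G_l^t(\x^*).
\]
The counters of $r$ sum to $t-1+d_r$, so some link $l=l(t)$ on its path has $N_{lr}^t\ge t/D$. Step~1 gives $B_r(s_{l(t)r}^t)\to0$. Since $x_r^t\le s_{l(t)r}^t$, the claim follows.

\emph{Step 3: convergence.} Call a link \emph{active} if it is credited in infinitely many rounds, and let $l$ be active. One of its counters $N_{li}^t$ tends to infinity, and so does $p_l^t\ge N_{li}^tu_i'(c_l)$.

Let $r\in\cR_l$. If $N_{lr}^t$ stays bounded, then $s_{lr}^t\to0$ by \eqref{eq:kkt}. Otherwise let $t'$ be the last round before $t$ in which $r$ was credited to $l$. Lemma~\ref{lem:stable} gives $s_{lr}^t\le x_r^{t'}+\omega(N_{lr}^{t'})$, and $t'\to\infty$. In both cases $\limsup_ts_{lr}^t\le x_r^*$, using Step~2. On the other hand,
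\[
\sum_{r\in\cR_l}s_{lr}^t=c_l\ge\sum_{r\in\cR_l}x_r^* .
\]
Therefore $s_{lr}^t\to x_r^*$ for every $r\in\cR_l$.

After finitely many rounds only active links are credited. From then on each $x_r^t$ equals $s_{lr}^t$ for some active $l$, so $x_r^t\to x_r^*$. The last sentence of the theorem follows from Proposition~\ref{prop:generic}.
\end{proof}

The rule also gives a guarantee to a link whose neighbors do not follow it.

\begin{proposition}\label{prop:regret}
Let the utilities be isoelastic and let link $l$ run Algorithm~\ref{alg}. Whatever positive allocations the other links choose,
\[
\limsup_{T\to\infty}\ \sup_{\y\in\cS_l}\ \frac1T\sum_{t=1}^T\big(Q_l(\y,\mathbf S_{-l}^t)-Q_l(\mathbf S^t)\big)\le0 .
\]
\end{proposition}

\begin{proof}
If $r\notin H_l^t$, another link limits $r$, and playing $\y$ cannot raise its rate. If $r\in H_l^t$, its rate changes from $s_{lr}^t$ to at most $y_r$. So the sum is at most $\sum_t\sum_{r\in H_l^t}(u_r(y_r)-u_r(s_{lr}^t))$.

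Fix $\delta\in(0,1)$ and put $\y'=(1-\delta)\y+\delta\s_l^1$. By concavity $u_r(y_r)-u_r(y_r')\le\delta(u_r(c_l)-u_r(s_{lr}^1))$. Since $\y'\ge\delta\s_l^1$, the value $G_l^1(\y')$ is bounded independently of $\y$. By Lemma~\ref{lem:btl} the sum is at most
\[
O(\delta T)+O_\delta(1)+\sum_{t\le T}\sum_{r\in H_l^t}\big(u_r(s_{lr}^{t+1})-u_r(s_{lr}^t)\big).
\]
By concavity and Lemma~\ref{lem:stable}, each term is at most $2^{1/\gamma}w_r(s_{lr}^t)^{1-\gamma}/N_{lr}^t$. Also $T^{-1/\gamma}s_{lr}^1\le s_{lr}^t\le c_l$ by \eqref{eq:closed}. Hence the double sum is at most $O(T^{\max\{0,1-1/\gamma\}}\log T)=o(T)$. Now let $\delta\to0$.
\end{proof}

\subsection{Number of rounds}

In this subsection the utilities are isoelastic. For $\gamma<1$ we precede the counting by a \emph{warm-up} with rounds $j=0,\dots,J$ and rates $\y^j$. In round $0$ every link splits its capacity equally. In round $j\ge1$ it splits it in proportion to the utilities $u_r(y_r^{j-1})$.

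\begin{theorem}\label{thm:rate}
Suppose that the utilities are isoelastic and ties are resolved. Let $\bar\x$ be the average of the rates in the first $T$ counting rounds, and let $\tau=\frac DT\log(1+\frac TD)$.
\begin{enumerate}
\item[(a)] If $\gamma=1$, then $\log\rho(\bar\x)\le\frac1T\sum_{t\le T}\log\rho(\x^t)\le\frac DT+2\tau$.
\item[(b)] If $\gamma>1$, then $\log\rho(\bar\x)\le\frac{D}{(\gamma-1)T}+\frac\tau\gamma$.
\item[(c)] If $\gamma<1$, run the warm-up with $\beta^J\log\Delta\le1$, and then count with the penalties $\pi_r=u_r'(y_r^J)$. Then $Q(\bar\x)\ge\big(1-eD^2/T-2^{1+\beta/\gamma^2}\tau\big)Q^*$.
\end{enumerate}
\end{theorem}

We first analyze the warm-up. Put $\sigma_J=\sum_{j=0}^J\beta^j$ and $\alpha_J=\beta^J/\sigma_J$.

\begin{lemma}\label{lem:warm}
For $0<\gamma<1$ and every $J\ge0$,
\[
\sum_ru_r'(y_r^J)\,x_r^*\le D\Delta^{\beta^J}Q^*
\qquad\text{and}\qquad
\rho\Big(\frac1{\sigma_J}\sum_{j=0}^J\beta^{J-j}\y^j\Big)\le D\Delta^{\alpha_J}.
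\]
\end{lemma}

\begin{proof}
Let $\langle\cdot\rangle$ be the average over flows with weights $u_r(x_r^*)/Q^*$. Define, coordinatewise, $\zeta_j=\x^*/\y^j$ and $\psi_j=\zeta_j\zeta_{j-1}^{-\beta}$, and let $\rho_j=\rho(\y^j)\ge1$. With $V_l=\sum_{r\in\cR_l}u_r(y_r^{j-1})$ we have
\[
Q^*\langle\psi_j\rangle=\sum_r\frac{u_r(y_r^{j-1})\,x_r^*}{y_r^j}=\sum_rx_r^*\max_{l\in\cP_r}\frac{V_l}{c_l}\le\sum_lV_l\le D\,Q(\y^{j-1}).
\]
Thus $\langle\psi_j\rangle\le D\rho_{j-1}^{-\beta}\le D$. Since $\zeta_0\le\Delta$,
\begin{equation}\label{eq:prod}
\zeta_J\le\Delta^{\beta^J}\prod_{j=1}^J\psi_j^{\beta^{J-j}} .
\end{equation}
The numbers $\gamma\beta^{J-j}$ sum to less than $1$, so H\"older's inequality gives $\langle\zeta_J^\gamma\rangle\le D\Delta^{\beta^J}$. The left side of the first claim equals $\beta Q^*\langle\zeta_J^\gamma\rangle$, which proves that claim.

Next, $\rho_J^{-\beta}=\langle\zeta_J^{-\beta}\rangle$. Jensen's inequality, used twice, and \eqref{eq:prod} give
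\[
\log\rho_J\le\langle\log\zeta_J\rangle\le\beta^J\log\Delta+\sum_{j=1}^J\beta^{J-j}(\log D-\beta\log\rho_{j-1}).
\]
Hence $\sum_{j=0}^J\beta^{J-j}\log\rho_j\le\beta^J\log\Delta+\sigma_J\log D$. The second claim follows because $\log\rho$ is convex.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By Lemma~\ref{lem:stable}, $z_r^t\le\lambda_r^tx_r^t$ with $\lambda_r^t=(1+1/n_r^t)^{1/\gamma}$. The product of these factors telescopes on each link, and the final counters of $r$ sum to $T+d_r$. So
\begin{equation}\label{eq:tele}
\gamma\sum_{t\le T}\log\lambda_r^t=\sum_{l\in\cP_r}\log N_{lr}^{T+1}\le d_r\log\Big(1+\frac T{d_r}\Big)\le T\tau .
\end{equation}

(a) Let $W=\sum_rw_r$ and $\delta=D/(T+D)$. Apply Lemma~\ref{lem:btl} at link $l$ to $\y=(1-\delta)\x^*+\delta\s_l^1$. Here $G_l^1(\y)\le\sum_{r\in\cR_l}w_r\log(1/\delta)$ and $u_r(y_r)\ge u_r(x_r^*)-w_rD/T$. Summing over the links and using $D\log(1/\delta)=T\tau$ gives
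\[
\sum_{t\le T}\big(Q^*-Q(\z^t)\big)\le WT\tau+WD .
\]
By \eqref{eq:tele}, $\sum_tQ(\z^t)\le\sum_tQ(\x^t)+WT\tau$. This proves the second inequality. The first follows from concavity of $Q$.

For $\gamma\ne1$ put $\kappa=\beta/\gamma$ and $\Lambda_r=\frac1T\sum_t(\lambda_r^t)^\kappa$. The identity $u_r(\lambda x)=\lambda^\kappa u_r(\lambda^{-\kappa}x)$ and Jensen's inequality give
\begin{equation}\label{eq:avg}
\frac1T\sum_{t\le T}u_r(z_r^t)\le\Lambda_r\,u_r(\bar x_r/\Lambda_r)=\Lambda_r^\gamma\,u_r(\bar x_r).
\end{equation}

(b) Now $\kappa<0$ and the utilities are negative. By \eqref{eq:tele} and the inequality of arithmetic and geometric means, $\Lambda_r^\gamma\ge e^{\beta\tau/\gamma}$. So the right side of \eqref{eq:avg} is at most $u_r(e^{\tau/\gamma}\bar x_r)$. Moreover $\sum_lG_l^1(\x^*)\le-\sum_lF_l^1(\x^*)\le-DQ^*$. Hence \eqref{eq:sum} yields $Q(e^{\tau/\gamma}\bar\x)\ge(1+D/T)Q^*$, that is, $\rho(\bar\x)\le e^{\tau/\gamma}(1+D/T)^{1/(\gamma-1)}$.

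(c) Put $a=\beta/\gamma^2$. By convexity, $e^{av}\le1+2^{1+a}v$ for $0\le v\le\log2$. Taking $v=\gamma\log\lambda_r^t$ and using \eqref{eq:tele}, we get $\Lambda_r^\gamma\le1+2^{1+a}\tau$.

The function $u_r(s)-\pi_rs$ is maximal at $s=y_r^J$. So $G_l^1(\x^*)\le\sum_{r\in\cR_l}g_r$, where
\[
g_r=u_r(y_r^J)-\pi_ry_r^J-u_r(x_r^*)+\pi_rx_r^*\ge0 .
\]
Since $Q(\y^J)\le Q^*$, Lemma~\ref{lem:warm} gives $\sum_rg_r\le\sum_r\pi_rx_r^*\le eDQ^*$. Thus $\sum_lG_l^1(\x^*)\le eD^2Q^*$. From \eqref{eq:sum} and \eqref{eq:avg} we obtain $(1+2^{1+a}\tau)Q(\bar\x)\ge(1-eD^2/T)Q^*$, which implies the claim.
\end{proof}

\begin{remark}\label{rem:shade}
One private random number per link resolves ties for \emph{every} capacity vector. Link $l$ draws $\varphi_l$ uniformly from $[1-\xi,1]$, where $0<\xi<1$. In the counting rounds it offers $\varphi_ls_{lr}^t$, and it credits itself with the flows that use the whole offer. The positive numbers $s_{lr}^t$ belong to a countable set that does not depend on the draws, so almost surely no tie occurs. The proof of Theorem~\ref{thm:rate} uses only that each flow is credited to exactly one link. It therefore applies to the unshaded shares of the credited links, and the ratio of the actual rates is larger by a factor of at most $1/(1-\xi)$. The number of rounds does not depend on $\xi$.
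\end{remark}

\subsection{Pure strategy Nash equilibrium}

Assume here that each link knows which of its flows are local. Given positive feasible rates $\x$, a \emph{response round} is one in which each link plays the maximizer of $\sum_{r\in\cR_l}u_r(s_r)$ over $\s\in\cS_l$, subject to $s_r\le x_r$ for all non-local $r$.

\begin{proposition}\label{prop:ne}
Start from positive feasible rates $\x$, perform a response round, and perform another from the resulting rates $\x'$. The final profile is a pure Nash equilibrium, and its total utility is at least $Q(\x)$.
\end{proposition}

\begin{proof}
Let $\s_l$ be the strategies of the first round. For every flow,
\[
u_r(x_r')-u_r(x_r)\ge\sum_{l\in\cP_r}\big(u_r(s_{lr})-u_r(x_r)\big).
\]
For a local flow this is an equality. For any other flow the terms are nonpositive and the left side is one of them. Sum over $r$ and group the terms by links. Each link contributes a nonnegative amount, because $\x$ was available to it. So a response round never lowers $Q$.

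We claim that in the second round every link offers exactly $x_r'$ to each non-local flow. This is clear for a link without local flows. At any other link, the first-round strategy satisfies $u_r'(s_{lr})=p$ for local flows and $u_r'(s_{lr})\ge p$ for the others, for some $p>0$. Give $x_r'\le s_{lr}$ to each non-local flow, and divide the rest among the local flows with a common marginal utility $p'$. Then $p'\le p\le u_r'(x_r')$ for non-local $r$. These are the optimality conditions of the second round, which proves the claim.

Consequently, no unilateral deviation can give a non-local flow more than $x_r'$. Each link is already optimal under these restrictions.
\end{proof}

Applying Proposition~\ref{prop:ne} to $\bar\x$, with $\xi=\epsilon/10$ in Remark~\ref{rem:shade}, gives the following.

\begin{corollary}\label{cor:ne}
Let the utilities be isoelastic and let $0<\epsilon\le\frac12$. With probability one, and without messages, the links reach a pure Nash equilibrium of ratio at most $1+\epsilon$. For $\gamma\ge1$ this takes $O_\gamma(D\epsilon^{-1}\log(1/\epsilon))$ rounds. For $\gamma<1$ and $\Delta\ge3$ it takes
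\[
\frac{\log\log\Delta}{\log(1/\beta)}+O_\gamma\Big(\frac{D^2+D\log(1/\epsilon)}{\epsilon}\Big)
\]
rounds. The links need the bound $D$, and for $\gamma<1$ the bound $\Delta$, only to set the lengths of the phases.
\end{corollary}

We do not claim Pareto optimality of the links' payoffs, which can conflict with network utility. In Example~\ref{ex} both links prefer $(\frac12,\frac12,\frac12)$ to $\x^*$.

\section{Properties of the game}\label{sec:props}

\subsection{Price of Anarchy and Stability}

The Price of Anarchy of the game is unbounded \cite{GD}. We show that this does not survive small errors in the execution of strategies.

Fix $0<\xi<1$. In the \emph{perturbed game} a link that chooses $\s_l$ actually allocates $\tilde\s_l=(1-\xi)\s_l+\xi\boldsymbol\eta_l$, and it maximizes its expected payoff. The random vectors $\boldsymbol\eta_l\in\cS_l$ are independent of each other and of the choices. Each coordinate has an atomless distribution, with $\mathbb E|u_r(\xi\eta_{lr})|<\infty$. A \emph{correlated equilibrium} is a distribution of profiles under which no link gains by replacing $\s_l$ with a measurable function of $\s_l$. Pure and mixed Nash equilibria are special cases.

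\begin{theorem}\label{thm:noise}
For regular utilities and uniform payoffs, the perturbed game has a pure Nash equilibrium, and every correlated equilibrium satisfies $\mathbb E\,Q(\x)\ge Q((1-\xi)\x^*)$.
\end{theorem}

\begin{proof}
By dominated convergence, $\mathbb E\,Q$ is continuous on the compact set of profiles. A unilateral deviation of $l$ changes $Q_l$ and $Q$ by the same amount, so a maximizer of $\mathbb E\,Q$ is an equilibrium.

Consider a correlated equilibrium. Given the choices and the noise of the other links, $\tilde s_{lr}$ is atomless. So almost surely there are no ties, and the sets $H_l=\{r\in\cR_l:x_r=\tilde s_{lr}\}$ partition the flows.

Let link $l$ deviate to $(1-\theta)\s_l+\theta\x^*$. Its allocation moves linearly from $\tilde\s_l$ towards $\y=(1-\xi)\x^*+\xi\boldsymbol\eta_l$. Its realized payoff is integrable and concave in $\theta$. As $\theta\downarrow0$, its gain divided by $\theta$ increases to
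\[
\sum_{r\in H_l}u_r'(x_r)(y_r-x_r)\ \ge\ \sum_{r\in H_l}\big(u_r((1-\xi)x_r^*)-u_r(x_r)\big).
\]
The expected gain is nonpositive for every $\theta$. By monotone convergence, so is the expectation of the right side. Summing over $l$ completes the proof.
\end{proof}

Thus $\x^*$ is the only equilibrium outcome that survives as $\xi\to0$.

We next measure the loss of the Iterated Allocation Algorithm of \cite{GD}. It repeats the following step, with $v_r=(b_rw_r)^{1/\gamma}$. Every link divides the capacity left by frozen flows among its other flows in proportion to $v_r$. A link with unfrozen flows that is filled by the resulting rates is then selected, and its flows are frozen.

Let $M_q$ denote the power mean of order $q$, with $M_0$ the geometric mean. Put $q=1-1/\gamma$ and
\[
K_\gamma(D)=\max_{0\le\theta\le1}\frac{1-\theta+\theta D}{(1-\theta+\theta D^q)^{1/q}},
\]
where the denominator is $D^\theta$ if $q=0$. This quantity tends to infinity with $D$. For example,
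\[
K_{1/2}(D)=\frac{(D+1)^2}{4D},\qquad K_1(D)=\frac{(D-1)D^{1/(D-1)}}{e\log D}.
\]

\begin{theorem}\label{thm:ties}
Consider networks with isoelastic utilities and paths of at most $D\ge2$ links.
\begin{enumerate}
\item[(a)] For either type of payoffs, the supremum of the ratio of the Iterated Allocation Algorithm is $K_\gamma(D)$.
\item[(b)] Let all links use the same deterministic rule, which sees only the capacity and the weights, past shares and past rates of the link's flows, and which treats flows with the same data equally. Its worst-case ratio is at least $K_\gamma(D)$ after any number of rounds.
\item[(c)] For path length payoffs, the supremum of the ratio of the best pure Nash equilibrium is $K_\gamma(D)$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lem:ratio}
Let $\x>0$ be feasible, and let the numbers $p_l\ge0$ vanish on links that $\x$ does not fill. If $h_r=\sum_{l\in\cP_r}p_l/u_r'(x_r)$ lies in $[1,D]$ for all $r$, then $\rho(\x)\le K_\gamma(D)$.
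\end{lemma}

\begin{proof}
Take means over flows with weights proportional to $x_ru_r'(x_r)$, and let $\zeta=\x^*/\x$. Then $\rho(\x)=M_{1-\gamma}(\zeta)$. On each link with $p_l>0$ the load of $\x^*$ is at most that of $\x$, so
\begin{equation}\label{eq:one}
M_1(h\zeta)\le M_1(h).
\end{equation}
Under this single constraint the concave function $M_{1-\gamma}$ is maximal for $\zeta$ proportional to $h^{-1/\gamma}$, where it equals $M_1(h)/M_q(h)$. Since $q<1$, replacing $h$ by a variable with values in $\{1,D\}$ and the same arithmetic mean does not increase $M_q(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ties}]
(a) Call the share that a link offers per unit of $v_r$ its level. A flow is frozen at a rate of at most $v_r$ times the level of any link on its path, so levels never decrease. Hence every flow $r$ crosses a full link on which $x_r/v_r$ is largest, or equivalently on which $b_ru_r'(x_r)$ is smallest. On full links put $p_l=\min_{r\in\cR_l}b_ru_r'(x_r)$. Then $b_r\le h_r\le b_rd_r$. Lemma~\ref{lem:ratio} applies, after multiplying $p$ by $D$ in the case of path length payoffs.

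For tightness take $D$ unit links, $n_1$ flows through all of them, and $n_2$ local flows on each, all of weight $1$. With uniform payoffs the algorithm gives every flow $1/(n_1+n_2)$. Here $h=D$ on a fraction $\theta=n_1/(n_1+Dn_2)$ of the flows and $h=1$ on the rest. For $\zeta$ depending only on $h$, inequality \eqref{eq:one} is exactly the capacity constraint. So the ratio equals $M_1(h)/M_q(h)$, and the possible $\theta$ are dense in $[0,1]$. For path length payoffs, extend each local flow over $D-1$ private unit links. This makes all $b_r$ equal and leaves the feasible set unchanged.

(b) In the same serial network, induction on the round shows that all flows on all links have the same data. So all rates are equal, and at most $1/(n_1+n_2)$.

(c) Let $\x$ maximize $\sum_rb_ru_r(x_r)$ over feasible rates. The profile $s_{lr}=x_r$ is an equilibrium, because a deviation changes this sum by the deviator's gain. The Lagrange multipliers, multiplied by $D$, give $h_r=D/d_r$. So $\rho(\x)\le K_\gamma(D)$.

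For tightness take one unit link with $n_1$ local flows and $n_2$ long flows, each of which continues over $D-1$ private unit links. All weights are $1$. An equilibrium with finite payoffs has $x_r\le D^{-1/\gamma}x_i$ for every long $r$ and local $i$, since otherwise the shared link gains by moving capacity from $r$ to $i$. By symmetry and concavity, the best rates with this property fill the link and satisfy these inequalities with equality. They form the vector $\x$ above. Again $h\in\{1,D\}$, inequality \eqref{eq:one} is the capacity constraint, and $\theta=n_1/(n_1+n_2D^{q})$ ranges over a dense set.
\end{proof}

\subsection{Lower bound on the number of rounds}

We now let links that share a flow exchange arbitrary messages for $T$ rounds, after which each link outputs a strategy. They may use identifiers, randomness and the size of the network. This model can simulate $T+1$ rounds of the repeated game.

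\begin{theorem}\label{thm:lower}
Let the utilities be isoelastic with $0<\gamma<1$, and let $T\ge0$ and $\Delta\ge1$. Every $T$-round algorithm has an input with $D=2$, unit weights and at most $\Delta$ flows per link on which
\[
\mathbb E\,Q(\x)\le10\cdot4^{1/\gamma^2}\,\Delta^{-\beta\alpha_T}\,Q^* .
\]
Hence any fixed fraction of $Q^*$ requires $\log\log\Delta/\log(1/\beta)-O(1)$ rounds.
\end{theorem}

The exponent is exact for every $T$. If each link outputs the average of its warm-up strategies with the weights of Lemma~\ref{lem:warm} and $J=T$, then $Q(\x)\ge D^{-\beta}\Delta^{-\beta\alpha_T}Q^*$.

\begin{proof}
\emph{Parameters.} Let $m=\lfloor4^{-1/\gamma^2}\Delta^{\alpha_T}\rfloor$. If $m<2$ the bound is trivial. Otherwise put $m_0=1$, $m_1=m$ and
\[
m_{j+1}=\big\lceil m\,(2^jm_j)^{1/\beta}\big\rceil\le m\,(2^{j+1}m_j)^{1/\beta}\qquad(1\le j\le T+1).
\]
Take logarithms, multiply by $\beta^j$ and sum over $1\le j\le T$. Since $\sum_{j\ge1}(j+1)\beta^{j-1}\le2/\gamma^2$, we get
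\[
\beta^T\log m_{T+1}\le\sigma_T\log m+\gamma^{-2}\log4\le\beta^T\log\Delta .
\]
So $m_{T+1}\le\Delta$.

\emph{The network.} Links are the vertices of a graph, and flows are its edges. The links are divided into classes, indexed by the sets $I\subseteq\{1,\dots,T+1\}$ without two consecutive elements. A link is \emph{narrow}, with capacity $1/m_{T+2}$, if $T+1\in I$. Otherwise it is \emph{wide}, with capacity $1$. The flows are as follows.
\begin{itemize}
\item The $n_0$ links of class $\emptyset$ are paired by $n_0/2$ \emph{central} flows.
\item Let $I'=I\cup\{j\}$ be a class, with $j$ greater than all elements of $I$. Then flows of \emph{level} $j$ join the classes $I$ and $I'$. Each link of class $I$ carries $m_j-m_{j-1}$ of them. Each link of class $I'$ carries $m_{j+1}$ of them if $j\le T$, and one if $j=T+1$.
\end{itemize}
By telescoping, every wide link has degree $m_{T+1}$. Narrow links have degree $1$. If $n_0$ is a multiple of $2m_2\cdots m_{T+1}$, all class sizes are integers, so a loopless multigraph with these degrees exists.

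We may assume that its girth exceeds $2T+2$. Indeed, given a multigraph $(V,E)$, form a new one on $V\times\mathbb Z_2^E$ by joining $(u,f)$ to $(v,f+\mathbf 1_e)$ for each edge $e=uv$. This preserves the degrees between classes. A cycle of the new graph projects to a closed non-backtracking walk that uses each edge an even number of times. So the girth at least doubles, and we can repeat the operation.

\emph{What a link sees.} Define the $t$-color of a link of class $I$ as $\{i\in I:i\ge T+1-t\}$. It determines the colors for smaller $t$, and the $0$-color determines capacity and degree. For $1\le t\le T$, the $t$-color also determines the multiset of $(t-1)$-colors of the neighbors. If it is nonempty, this holds because it reveals $\max I$. If it is empty, then all elements of $I$ are at most $T-t$. The link then has $m_j-m_{j-1}$ neighbors of color $\{j\}$ for each $j\ge T+2-t$, and the rest of its $m_{T+1}$ neighbors have the empty color.

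Let $u,v$ be adjacent. By induction on $t$, the tree of depth $t$ that grows from $v$ away from $u$, with its capacities and degrees, is determined by the $t$-colors of $v$ and $u$. In the inductive step, delete the $(t-1)$-color of $u$ from the multiset at $v$, and apply the hypothesis to the remaining neighbors.

Let $u$ have class $\emptyset$. If $T\ge1$, its partner and its $m-1$ neighbors of class $\{1\}$ all have the empty $(T-1)$-color. Thus the $m$ flows leading to them are interchangeable by automorphisms of the tree that $u$ sees in $T$ rounds. For $T=0$ this is immediate. Assign identifiers and local orderings of flows uniformly at random. Then these $m$ flows have equal expected shares at $u$, so each central flow has expected rate at most $1/m$.

\emph{The utility.} Let $n$ be the number of wide links. There are at most $nm_j$ flows of level $j$. Hence
\[
n\le n_0+\sum_{j=1}^Tn\,\frac{m_j}{m_{j+1}}\le n_0+\frac n2,
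\]
and so $n\le2n_0$. The capacities force the average rate on level $j$ to be at most $1/m_{j+1}$. By concavity that level contributes at most $nm_jm_{j+1}^{-\beta}\le2^{-j}nm^{-\beta}$ to $\sum_rx_r^\beta$. The central flows contribute at most $\frac12n_0m^{-\beta}$ in expectation. Therefore $\beta\,\mathbb E\,Q(\x)\le\frac52n_0m^{-\beta}$.

Giving rate $1$ to the central flows and $0$ to the others shows that $\beta Q^*\ge n_0/2$. So $\mathbb E\,Q(\x)\le5m^{-\beta}Q^*$, and the same holds for some fixed assignment of identifiers and orderings. Since $m\ge\frac124^{-1/\gamma^2}\Delta^{\alpha_T}$, the bound follows. The last claim of the theorem follows from $\alpha_T\ge\gamma\beta^T$.
\end{proof}

\section{Conclusions}\label{sec:concl}

The saturation feedback available in the capacity allocation game is enough to solve the NUM problem for regular utilities, provided that each flow is credited to one bottleneck at a time. Generic capacities ensure this for the counting algorithm, and small noise ensures it for arbitrary play. Under uniform payoffs such noise makes every equilibrium nearly optimal.

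The analysis assumes synchronous rounds, a fixed set of flows that always use the rate offered to them, and exact detection of saturation. We have not tested the algorithm at packet level. It remains to study delayed or erroneous detection and changing sets of flows, and to decide whether a rule of this kind can have only polylogarithmic dependence on the path length.

\begin{thebibliography}{99}\small

\bibitem{Bach} F. Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.} 25, 2015.

\bibitem{CG} H. Carlsson, M. Ganslandt. Noisy equilibrium selection in coordination games. \emph{Economics Letters} 60, 1998.

\bibitem{CL} N. Cesa-Bianchi, G. Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

\bibitem{CCT} Y. K. Cheung, R. Cole, Y. Tao. Dynamics of distributed updating in Fisher markets. arXiv:1806.04746.

\bibitem{CMP} F. Criado, D. Mart\'inez-Rubio, S. Pokutta. Fast algorithms for packing proportional fairness and its dual. arXiv:2109.03678.

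\bibitem{DFO} J. Diakonikolas, M. Fazel, L. Orecchia. Fair packing and covering on a relative scale. arXiv:1808.02517.

\bibitem{DK} J. Diakonikolas, G. Kornowski. Nearly-tight oracle complexity of packing and covering linear programs. arXiv:2611.30805.

\bibitem{GKP} Y. Gao, C. Kroer, A. Peysakhovich. Online market equilibrium with application to fair division. arXiv:2103.12936.

\bibitem{GD} D. G\k{a}sior, M. Drwal. Pareto-optimal Nash equilibrium in capacity allocation game for self-managed networks. arXiv:1206.2448.

\bibitem{Hahne} E. L. Hahne. Round-robin scheduling for max-min fairness in data networks. \emph{IEEE J. Sel. Areas Commun.} 9, 1991.

\bibitem{KV} A. Kalai, S. Vempala. Efficient algorithms for online decision problems. \emph{J. Comput. Syst. Sci.} 71, 2005.

\bibitem{KST} K. Kar, S. Sarkar, L. Tassiulas. A simple rate control algorithm for maximizing total user utility. \emph{IEEE INFOCOM}, 2001.

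\bibitem{KMT} F. P. Kelly, A. K. Maulloo, D. K. H. Tan. Rate control for communication networks: shadow prices, proportional fairness and stability. \emph{J. Oper. Res. Soc.} 49, 1998.

\bibitem{KMW} F. Kuhn, T. Moscibroda, R. Wattenhofer. Local computation: lower and upper bounds. \emph{J. ACM} 63, 2016.

\bibitem{LL} S. H. Low, D. E. Lapsley. Optimization flow control I: basic algorithm and convergence. \emph{IEEE/ACM Trans. Netw.} 7, 1999.

\bibitem{MW} J. Mo, J. Walrand. Fair end-to-end window-based congestion control. \emph{IEEE/ACM Trans. Netw.} 8, 2000.

\bibitem{NUMFabric} K. Nagaraj et al. NUMFabric: fast and flexible bandwidth allocation in datacenters. \emph{ACM SIGCOMM}, 2016.

\bibitem{Neyman} A. Neyman. Correlated equilibrium and potential games. \emph{Int. J. Game Theory} 26, 1997.

\bibitem{Specht} W. Specht. Zur Theorie der elementaren Mittel. \emph{Math. Z.} 74, 1960.

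\bibitem{MaxNet} B. Wydrowski, L. L. H. Andrew, M. Zukerman. MaxNet: a congestion control architecture for scalable networks. \emph{IEEE Commun. Lett.} 7, 2003.

\bibitem{Zhang} L. Zhang. Proportional response dynamics in the Fisher market. \emph{Theor. Comput. Sci.} 412, 2011.

\end{thebibliography}

\end{document}
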